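# A Short Proof That Uniform Pricing Is Asymptotically Optimal in the Li–Courcoubetis–Duan–Weber Sharing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main result of Li, Courcoubetis, Duan and Weber on pricing a peer-to-peer sharing platform. There are $n$ users with independent private valuations, uniform on $[0,1]$. A service with $m$ contributors has value $1-\rho^m$, $\log m$ or $m$, and each admitted user costs the platform $c\in(0,1)$. The result is that, as $n\to\infty$, a single price earns asymptotically as much as the best incentive compatible mechanism. For service value $m$, the same holds with two prices in a two-sided market whose groups grow in a fixed ratio; here we correct errors in the published statement.

The original proof locates the random optimal number of participants, separately in each model, by means of order statistics and tail bounds. We bound the profit of every admitted set at once. One comparison with an ordinary monopoly settles the first two models, and completing one square settles the other two. The proof also gives explicit error bounds for finite $n$.

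## 1 Introduction

On a sharing platform, such as a WiFi community or a social network, each member makes the service more valuable to the others. The most profitable mechanism therefore collects everyone's valuation before deciding whom to admit and what to charge. Posting one price is much easier, and it is natural to ask how much profit this gives up.

Li, Courcoubetis, Duan and Weber [1] show that, for independent uniform valuations, the fraction given up tends to zero. They prove this for a bounded service value, for Zipf's law, for Metcalfe's law, and for a two-sided market under Metcalfe's law (their Theorems 3 and 5, Corollary 6 and Theorem 9). They first compute the means and covariances of uniform order statistics. Then, in each model, they study the gain from admitting further users and apply Chebyshev's inequality to confine the optimal number of users to a narrow window. Finally they bound the profit inside and outside that window.

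Results of this kind are older for excludable public goods: see Schmitz [2] for profit, and Norman [3] and Courcoubetis and Weber [4] for welfare. More recently, Meisner and Pillath [5] characterize the optimal mechanism when values depend on the number of consumers, and find that a posted price becomes optimal in large markets where the externalities vanish. Under Metcalfe's law the externality does not vanish, and we know of no earlier proof for that case other than the one in [1].

Our treatment of that case takes one line. Let $g_i=2\theta_i-1$ be the virtual value of a user with valuation $\theta_i$, and let $Y=\sum_{i=1}^n(g_i+\frac13)^+$, where $x^+=\max\{x,0\}$. Every set $S$ of $m$ users satisfies
$$
m\sum_{i\in S}g_i\;\le\; m\Big(Y-\frac m3\Big)\;\le\;\frac34\,Y^2 .
$$
The right side does not depend on $S$, and its expectation is $\frac4{27}n(n+1)$. A single price earns $\frac4{27}n^2-O(n)$.

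The ingredients are classical. Virtual values are due to Myerson [6], and their link with monopoly pricing to Bulow and Roberts [7]. Bounding a sum of $m$ terms with a multiplier and positive parts is standard Lagrangian duality; see, for example, [8]. Our step is to fix one multiplier for all $m$ and then eliminate $m$ by completing the square.

The contributions are the following.

- **One comparison covers the bounded model and Zipf's law** (Proposition 2). The optimal and uniform-price profits differ by at most a constant in the first model, and by at most $n/e$ in the second.
- **One second moment covers Metcalfe's law in one- and two-sided markets** (Proposition 5). Uniform pricing loses a fraction $O(1/n)$ of the profit, where [1] obtains $o(1)$.
- **The proof is self-contained.** It uses no order statistics, tail bounds or laws of large numbers, and it does not need to identify the optimal mechanism.

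## 2 System Model

We use the model of [1]. The users form a set $N_1$ of $n_1$ contributors and a set $N_2$ of $n_2$ pure consumers, with $n=n_1+n_2$. Group membership is public. The market is *one-sided* if $N_2$ is empty. Throughout, the valuations $\theta_i$ are independent and uniform on $[0,1]$, and $c\in(0,1)$ is fixed.

Let $S$ be the set of admitted users, let $\pi_i$ be the indicator of $i\in S$, and let $m=|S\cap N_1|$. At price $p_i$, user $i$ has payoff $\pi_i(\theta_i\phi(m)-p_i)$, where $\phi$ is the service value. The platform's profit is $\sum_{i\in S}(p_i-c)$.

### 2.1 User Utility Models

In the *bounded* model, $\phi(x)=1-\rho^x$ for a fixed $\rho\in(0,1)$. The *unbounded* models are Zipf's law, $\phi(x)=\log x$, and Metcalfe's law, $\phi(x)=x$. The two-sided market is considered only under Metcalfe's law. Thus $\phi(m)\ge0$ whenever $S$ is nonempty. Logarithms are natural, an empty platform earns zero, and $x\phi(x)$ means $0$ at $x=0$.

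### 2.2 Differentiated and Uniform Pricing Schemes

A *differentiated* scheme chooses $S$ and the prices from reported valuations. Let $V_i(y)$ and $T_i(y)$ be the expectations of $\pi_i\phi(m)$ and $\pi_ip_i$ when user $i$ reports $y$ and the others are truthful. The scheme is *feasible* if it is individually rational and incentive compatible:
$$
xV_i(x)-T_i(x)\;\ge\;\max\{0,\;xV_i(y)-T_i(y)\}\qquad\text{for all } i \text{ and all } x,y\in[0,1]. \tag{1}
$$
We write $\Pi_D$ for the supremum of expected profit over feasible schemes.

A *uniform* scheme has one price $P_j$ and one valuation threshold $t_j\in[0,1]$ for each group $N_j$. In [1] it is evaluated by replacing the number of subscribers with its mean:
$$
P_j=t_j\,\phi\big(n_1(1-t_1)\big),\qquad U(t)=\sum_j n_j(1-t_j)(P_j-c),\qquad \Pi_U=\max_t U(t). \tag{2}
$$
Stars denote any maximizing thresholds and their prices. In a one-sided market we drop the index $j$. We write $a\sim b$ for $a/b\to1$; this is also how we read the limits in [1] of prices that grow with $n$.

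The following standard lemma is all that we need about incentives. Put
$$
g_i=2\theta_i-1,\qquad G=\sum_{i\in S}g_i .
$$

**Lemma 1.**

*(i) A feasible scheme has expected profit at most $E\big[\phi(m)G-c|S|\big]$.*

*(ii) Fix thresholds $t_j$, and let $M_j$ be the number of users in $N_j$ with $\theta_i\ge t_j$. There is a feasible scheme that posts one price per group, admits exactly these users, and has expected profit $E\sum_j M_j\big(t_j\phi(M_1)-c\big)$.*

Appendix A contains the proof. Part (i) is Myerson's bound [6]. Part (ii) is needed because (2) is an approximation, so the inequality $\Pi_D\ge\Pi_U$ is not automatic. All our lower bounds on $\Pi_D$ come from part (ii), and so they hold for posted prices in an exact equilibrium of the finite market. We make no claim about other equilibria.

## 3 Optimal Pricing for Bounded Utility Model

In this section we compare the platform with a monopolist whose service has a constant value $L$.

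**Proposition 2.** *In a one-sided market, suppose that $L\ge c$ and that*
$$
0\le x\big(L-\phi(x)\big)\le\delta\qquad\text{for all real } x\in[0,n]. \tag{3}
$$
*Put $t_0=\frac{L+c}{2L}$ and $A=\frac{n(L-c)^2}{4L}$. Then $\Pi_U$ and $\Pi_D$ both lie in $[A-\delta,\,A]$, and $(t^*-t_0)^2\le\frac{\delta}{nL}$.*

Here $t_0$ and $A$ are the monopolist's optimal threshold and profit. The number $\delta$ bounds the total value that the subscribers lose because $\phi$ falls short of $L$. It does so however many subscribers there are, so we never have to estimate their number.

**Theorem 3** ([1, Theorem 3], with an error bound). *In the one-sided bounded model, $\Pi_U$ and $\Pi_D$ both lie in*
$$
\Big[\Big(\frac{1-c}2\Big)^2n-\frac1{e\log(1/\rho)},\;\;\Big(\frac{1-c}2\Big)^2n\Big].
$$
*As $n\to\infty$, we have $t^*\to\frac{1+c}2$, $P^*\to\frac{1+c}2$ and $\Pi_U/\Pi_D\to1$.*

Both statements are proved in Appendix B. The theorem is the case $L=1$ of the proposition.

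## 4 Optimal Pricing for Unbounded Utility Model

### 4.1 Pricing under Zipf's Law

The value $L$ may depend on $n$. Taking $L=\log n$ gives the next theorem.

**Theorem 4** ([1, Theorem 5], with an error bound). *In a one-sided market under Zipf's law, $|\Pi_D-\Pi_U|\le n/e$ for $n\ge3$. As $n\to\infty$,*
$$
t^*\to\frac12,\qquad P^*\sim\frac12\log\frac n2,\qquad \Pi_U\sim\Pi_D\sim\frac n4\log\frac n2 .
$$

This too is proved in Appendix B.

### 4.2 Pricing under Metcalfe's Law

When $\phi(x)=x$, the error $\delta$ in (3) is as large as the profit, and we use a different bound.

**Proposition 5.** *Under Metcalfe's law, in a one- or two-sided market, let $\lambda>0$ and*
$$
Y=\sum_{i\in N_1}(g_i+\lambda)^++\sum_{i\in N_2}g_i^+ .
$$
*Then $\Pi_U\le\Pi_D\le E[Y^2]/(4\lambda)$.*

The multiplier $\lambda$ credits each contributor for the revenue that her presence raises from the others. The terms of $Y$ are independent, so $E[Y^2]$ is easy to compute. In a one-sided market we take $\lambda=\frac13$.

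**Corollary 6** ([1, Corollary 6], with an error bound). *In a one-sided market under Metcalfe's law,*
$$
\frac4{27}n^2-cn\;\le\;\Pi_U\;\le\;\Pi_D\;\le\;\frac4{27}n(n+1).
$$
*As $n\to\infty$, we have $t^*\to\frac13$, $P^*\sim\frac29n$ and $\Pi_U/\Pi_D=1-O(1/n)$.*

Appendix C proves the proposition and the corollary.

## 5 Pricing Extension to a Two-sided Market

### 5.1 Pricing under Incomplete Information

Adding pure consumers changes only the choice of $\lambda$.

**Theorem 7** ([1, Theorem 9], corrected, with an error bound). *Consider a two-sided market under Metcalfe's law, with $k=n_1/n_2>0$ fixed. Put*
$$
q=\min\Big\{1,\ \frac{2+\sqrt{4+3/k}}6\Big\},\qquad H=n_1q\Big(n_1q(1-q)+\frac{n_2}4\Big).
$$
*Then*
$$
H-cn\;\le\;\Pi_U\;\le\;\Pi_D\;\le\;H+\tfrac34n .
$$
*As $n\to\infty$, we have $\Pi_U/\Pi_D=1-O(1/n)$ and*
$$
(t_1^*,t_2^*)\to\big(1-q,\tfrac12\big),\qquad P_1^*/n_1\to q(1-q),\qquad P_2^*/n_1\to q/2 .
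$$
*If $k<\frac14$, then $P_1^*=0$ for all large $n$.*

Appendix D contains the proof. With $s=\sqrt{4k^2+3k}$, substituting for $q$ gives the following values.

| | $\lim P_1^*/n_2$ | $\lim P_2^*/n_2$ | $H/n_2^2$ |
|---|---|---|---|
| $k<\frac14$ | $0$ | $k/2$ | $k/4$ |
| $k\ge\frac14$ | $(4k-3+2s)/36$ | $(2k+s)/12$ | $(2k+s)(2k+3+s)/108$ |

The prices agree with those in [1, Theorem 9]. Two other parts of that statement need correction.

- Its profit formula has the two cases interchanged, and its polynomial $4n_1^2+6n_2^2+7n_1n_2$ should be $8n_1^2+9n_1n_2$. The factored expression in our table is the one used in [1, Appendix I].
- It says that $P_1^*$ decreases with $k$. The table shows that all three normalized quantities are nondecreasing in $k$.

### 5.2 Price of Information

A platform that knows the valuations earns $\Pi=\max_S\sum_{i\in S}(\theta_i\phi(m)-c)$. The price of information of [1] is $\mathrm{PoI}=\lim_{n\to\infty}E[\Pi]/\Pi_U$. For completeness we recover its values.

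**Proposition 8.** *In a one-sided market, $\mathrm{PoI}=2$ in the bounded model and under Zipf's law, and $\mathrm{PoI}=27/8$ under Metcalfe's law. In the market of Theorem 7, $\mathrm{PoI}=n_1n/(2H)$, which depends only on $k$. In a one-sided market with any unbounded, increasing, concave $\phi$ satisfying $\phi(0)=0$, every limit point of $E[\Pi]/\Pi_U$ lies in $[2,27/8]$.*

The short proof in Appendix E is essentially that of [1].

## 6 Conclusion

For independent uniform valuations, the four asymptotic optimality results of [1] follow from two inequalities that hold for every admitted set. In the bounded model and under Zipf's law, the service value is replaced by a constant. Under Metcalfe's law, the profit is bounded by the second moment of a sum of independent terms. Neither argument needs to know how many users the optimal mechanism admits, and both give bounds for finite markets.

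## A Proof of Lemma 1

(i) Let $u(x)=xV_i(x)-T_i(x)$. By (1), $u(0)\ge0$ and $u(x)\ge u(y)+(x-y)V_i(y)$ for all $x,y$. Since $V_i$ is bounded, $u$ is Lipschitz and $u'=V_i$ almost everywhere. Hence $\int_0^1u=u(0)+\int_0^1(1-x)V_i(x)\,dx$, and
$$
E[\pi_ip_i]=\int_0^1\big(xV_i(x)-u(x)\big)\,dx\le\int_0^1(2x-1)V_i(x)\,dx=E[\pi_i\phi(m)g_i].
$$
Sum over $i$ and subtract the expected cost.

(ii) Let $w_j\ge0$ be the expected service value when a given user of $N_j$ joins and all others follow their thresholds. Post the price $t_jw_j$ to group $j$. A user $i\in N_j$ expects $(\theta_i-t_j)w_j$ from joining and $0$ from staying out. Following the threshold is therefore optimal, which gives (1). Her expected payment is $(1-t_j)t_jw_j=E[\pi_it_j\phi(M_1)]$. Again sum over $i$ and subtract the expected cost. ∎

## B Proofs of Proposition 2 and Theorems 3 and 4

**Proof of Proposition 2.** The monopolist's profit at threshold $t$ is
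$$
Q(t)=n(1-t)(tL-c)=A-nL(t-t_0)^2 .
$$
With $x=n(1-t)$ we have $Q(t)-U(t)=tx(L-\phi(x))\in[0,\delta]$. Thus
$$
A-\delta\le U(t_0)\le U(t^*)\le A-nL(t^*-t_0)^2,
$$
which proves the claims about $\Pi_U$ and $t^*$.

Lemma 1(ii) with threshold $t_0$, where $EM=n(1-t_0)$, gives in the same way
$$
\Pi_D\ge Q(t_0)-t_0\,E\big[M(L-\phi(M))\big]\ge A-\delta .
$$

Finally, every admitted user satisfies $\phi(m)g_i-c\le(Lg_i-c)^+$, because $0\le\phi(m)\le L$. So Lemma 1(i) gives
$$
\Pi_D\le n\,E(Lg_1-c)^+=n\int_{t_0}^12L(x-t_0)\,dx=nL(1-t_0)^2=A. \qquad ∎
$$

**Proof of Theorem 3.** Condition (3) holds with $L=1$ and $\delta=\max_{x\ge0}x\rho^x=1/(e\log(1/\rho))$. Proposition 2 gives the profit bounds and $t^*\to\frac{1+c}2<1$. Hence $P^*=t^*(1-\rho^{n(1-t^*)})\to\frac{1+c}2$. ∎

**Proof of Theorem 4.** For $n\ge3$, condition (3) holds with $L=\log n>c$ and $\delta=\max_{0<x\le n}x\log(n/x)=n/e$. Here $A=\frac n4\log n+O(n)$ and $t_0\to\frac12$. Proposition 2 gives the claims about the profits, and also $(t^*-t_0)^2\le1/(e\log n)$. Hence $t^*\to\frac12$ and $P^*=t^*\log(n(1-t^*))\sim\frac12\log\frac n2$. ∎

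## C Proofs of Proposition 5 and Corollary 6

**Proof of Proposition 5.** Every set $S$ satisfies
$$
G+\lambda m=\sum_{i\in S\cap N_1}(g_i+\lambda)+\sum_{i\in S\cap N_2}g_i\le Y .
$$
Therefore $mG\le m(Y-\lambda m)\le Y^2/(4\lambda)$, and Lemma 1(i) gives the upper bound.

In Lemma 1(ii), the counts $M_1,M_2$ are independent with means $n_j(1-t_j)$. So for all thresholds,
$$
\Pi_D\ge t_1E[M_1^2]+t_2\,EM_1\,EM_2-c\,E[M_1+M_2]=U(t)+t_1\operatorname{var}M_1\ge U(t). \qquad ∎
$$

**Proof of Corollary 6.** Take $\lambda=\frac13$. The variable $(g_i+\frac13)^+=2(\theta_i-\frac13)^+$ has mean $\frac49$ and variance $\frac{16}{81}$. Thus $E[Y^2]=\frac{16}{81}n(n+1)$, and Proposition 5 gives $\Pi_U\le\Pi_D\le\frac4{27}n(n+1)$.

On the other hand,
$$
U(t)=n^2t(1-t)^2-cn(1-t)=n^2\Big[\tfrac4{27}-\big(t-\tfrac13\big)^2\big(\tfrac43-t\big)\Big]-cn(1-t).
$$
Hence $U(t^*)\ge U(\frac13)\ge\frac4{27}n^2-cn$, which also forces $(t^*-\frac13)^2\le3c/n$. Finally, $P^*=nt^*(1-t^*)\sim\frac29n$. ∎

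## D Proof of Theorem 7

*Uniform prices.* Write $y_j=1-t_j$. Then
$$
U=n_1^2f(y_1,y_2)-c(n_1y_1+n_2y_2),\qquad f(y_1,y_2)=y_1^2(1-y_1)+\frac{y_1y_2(1-y_2)}k .
$$
A maximizer of $f$ on $[0,1]^2$ has $y_1>0$, and hence $y_2=\frac12$. For $y\ge0$, the derivative
$$
\partial_1f\big(y,\tfrac12\big)=2y-3y^2+\frac1{4k} \tag{4}
$$
changes sign once, from positive to negative, at $(2+\sqrt{4+3/k})/6$. So $(q,\frac12)$ is the unique maximizer. Since $n_1^2f(q,\frac12)=H$, we get $\Pi_U\ge H-cn$.

The functions $U/n_1^2$ converge uniformly on the compact square to the continuous function $f$. Their maximizers therefore converge to $(q,\frac12)$, and the price limits follow from $P_j=n_1y_1(1-y_j)$. If $k<\frac14$, the $y_1$-derivative of $U/n_1^2$ at its maximizer tends to $\frac1{4k}-1>0$. For large $n$ this forces $y_1=1$, and so $P_1^*=0$.

*Differentiated prices.* Take $\lambda=1-q+\frac1{4kq}$, so that
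$$
\lambda n_1q=n_1q(1-q)+\frac{n_2}4,\qquad H=\lambda(n_1q)^2 .
$$
At $y=q$, the derivative (4) equals $q(\lambda+1-2q)$. Hence either $\lambda=2q-1$, or $q=1$ and $\lambda\ge1$. In both cases $g_i+\lambda\ge0$ exactly when $\theta_i\ge1-q$. Also $\lambda\ge\frac13$, because $q\ge\frac23$.

Since $\int_{1-q}^1(2x-1)\,dx=q(1-q)$ and $Eg_i^+=\frac14$,
$$
EY=n_1q(1-q)+\lambda n_1q+\frac{n_2}4=2\lambda n_1q .
$$
Each of the $n$ independent terms of $Y$ ranges over an interval of length at most $2$, so $\operatorname{var}Y\le n$. Proposition 5 now gives
$$
\Pi_U\le\Pi_D\le\frac{(2\lambda n_1q)^2+n}{4\lambda}\le H+\frac34n .
$$
For fixed $k$, $H$ is a positive constant times $n^2$. Thus $\Pi_U/\Pi_D=1-O(1/n)$. ∎

## E Proof of Proposition 8

In the bounded model, $\Pi\le\sum_i(\theta_i-c)^+$. Admitting the users with $\theta_i\ge c$ falls short of this bound by at most $m\rho^m=O(1)$. So $E[\Pi]\sim n(1-c)^2/2$.

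In the unbounded models, $\Pi\le\phi(n_1)\sum_i\theta_i$. Admitting everyone falls short of this bound by $cn$. So $E[\Pi]\sim n\phi(n_1)/2$.

Dividing by the values of $\Pi_U$ in Theorems 3, 4 and 7 and Corollary 6 gives the four limits.

For a general $\phi$ as in the statement, concavity and monotonicity give $(1-t)\phi(n)\le\phi(n(1-t))\le\phi(n)$. Using $t=\frac13$ for the lower bound and $t(1-t)\le\frac14$ for the upper bound,
$$
\tfrac4{27}n\phi(n)-cn\le\Pi_U\le\tfrac14n\phi(n).
$$
Since $\phi(n)\to\infty$, every limit point of $E[\Pi]/\Pi_U$ lies in $[2,27/8]$. ∎
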